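# A CRITERION FOR DUAL CONVERGENCE OF EXPONENTIAL PENALTY-PROXIMAL ALGORITHMS BEYOND THE θ\*-CENTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty-proximal algorithm produces a multiplier estimate at each iteration. Alvarez, Carrasco and Champion stated that these estimates converge to a distinguished multiplier, the $\theta^*$-center, whenever the objective gap is at most a constant times the penalty parameter. The limit can in fact be another multiplier. We prove that their condition nevertheless forces the whole dual sequence to converge. We assume Slater's condition, a penalty of exponential type, a regular summable parameter schedule, small errors, and convex data that are either sufficiently smooth or semialgebraic, possibly nonsmooth. Uniqueness, strict complementarity and second-order sufficiency are not required. For $C^2$ data, asymptotically constant steps and geometric penalty parameters we describe the limit and, under second-order sufficiency, find the sharp threshold on the ratio above which convergence is guaranteed. The proof uses Ax's theorem on functional transcendence.

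**Keywords.** Convex programming, exponential penalty, proximal point algorithm, dual convergence.

**AMS Classification.** 90C25, 49M37, 14P10.

## 1. Introduction

When a convex program has several multipliers, the exact dual path of the exponential penalty method selects one of them, the $\theta^*$-center [1]. Penalty-proximal algorithms do not follow this path, since they perform only one proximal step for each value $r_k$ of the penalty parameter [2]. In linear programming their multiplier estimates still converge to the center under suitable conditions on the parameters [3, 4].

The only general nonlinear results of this kind that we know are those of Alvarez, Carrasco and Champion [5, Theorems 3.1 and 4.1]. They assert convergence to the center for differentiable data when the objective gap is bounded above by a multiple of $r_k$, and they leave the nonsmooth case open. These two statements are not correct as written. In the numerical example of [5], changing only the ratio $r_k/r_{k-1}$ preserves all their hypotheses and moves the limit away from the center (§4.3). Full dual convergence therefore has to be proved without knowing the limit in advance.

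We do this for penalties of exponential type. After the estimates of §2, we show in §3 that the objective-gap condition implies full dual convergence for sufficiently smooth or semialgebraic data, even when the center is not selected. We also recover convergence to the center, for penalties bounded from below, when the schedule avoids finitely many exponents. In §4 we verify the condition a priori under growth assumptions, describe the limit for $C^2$ data and geometric schedules, and show that the main hypotheses cannot be dropped. All our results concern the penalty-proximal algorithm with regular summable schedules and with errors smaller than those allowed in [5]. They do not cover the logarithmic barrier.

As in [5], we study a rescaled penalty function, but on a larger scale, at which the curvature of the data remains visible. Such rescalings are customary for asymptotic profiles of gradient flows [6], and we analyze the rescaled iteration by a Lyapunov argument from stochastic approximation [7]. To show that its equilibria carry finitely many multipliers we use Ax's theorem [8]. That theorem was recently used to prove that Gaussian mixtures have finitely many modes, by Wang (see the account in [9]), Okuno [9], and Améndola and Rodriguez [10]. The idea of excluding an arc of critical points by transcendence appears in these works. Here it is applied to the normal bundle of a convex set.

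## 2. Penalty-Proximal Methods and General Estimates

Let $f_0,\dots,f_m:\mathbb R^d\to\mathbb R$ be convex, not necessarily differentiable, and suppose that
$$(P)\qquad v:=\min\{f_0(x)\mid f_i(x)\le0,\ i=1,\dots,m\}$$
has a nonempty solution set $S(P)$. Throughout we assume Slater's condition:
$$f_i(\hat x)\le-\delta\quad(i=1,\dots,m)\qquad\text{for some }\hat x\in\mathbb R^d,\ \delta>0.\tag{S}$$
Write $L(x,\lambda):=f_0(x)+\sum_i\lambda_if_i(x)$. The multiplier set $S(D):=\{\lambda\ge0\mid\inf_xL(x,\lambda)=v\}$ is nonempty, convex and compact [11]. Let $I$ be the set of indices $i$ such that $\lambda_i>0$ for some $\lambda\in S(D)$, and fix $\hat\lambda\in S(D)$ with $\hat\lambda_i>0$ for all $i\in I$.

The penalized objective is $f(x,r):=f_0(x)+r\sum_{i=1}^m\theta(f_i(x)/r)$. Throughout, $\theta$ is closed and convex, and
$$\begin{gathered}\operatorname{dom}\theta=]-\infty,\kappa[\ \text{ with }\kappa\in[0,\infty],\qquad\theta\text{ is strictly convex and }C^1\text{ there},\\ \theta'\text{ has range }]0,\infty[,\qquad\inf\theta=0.\end{gathered}\tag{H}$$
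Up to an additive constant, this includes every penalty of [5] that is bounded from below. The function $\Theta(\lambda):=\sum_i\theta^*(\lambda_i)$ is finite and strictly convex on $\mathbb R^m_+$. Its minimizer $\lambda^{\theta^*}$ over $S(D)$ is the *$\theta^*$-center*.

**Definition 2.1.** The penalty $\theta$ is *of exponential type* if $\theta'(u)=\psi(e^u)$, where $\psi$ is a semialgebraic $C^1$ function on $]0,e^\kappa[$ with $\psi'>0$.

Examples are the exponential penalty $e^u$ and the barrier $-\log(1-e^u)$.

We study the iteration
$$x^k=x^{k-1}-h_kg^k+\eta^k,\qquad g^k\in\partial_{\varepsilon_k}f(x^k,r_k),\tag{PPPA}$$
where $\partial_\varepsilon$ is the $\varepsilon$-subdifferential in $x$, together with its dual sequence
$$\lambda_i^k:=\theta'(f_i(x^k)/r_k),\qquad i=1,\dots,m.\tag{1}$$
The additional error $e^k$ of [5] is absorbed by taking $x^k+e^k$ as the iterate and $\eta^k+e^k-e^{k-1}$ as the error. The parameters are positive and satisfy
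$$\inf_kh_k>0,\qquad(r_k)_k\text{ is eventually nonincreasing},\qquad\sum_kh_kr_k<\infty.\tag{R1}$$
We introduce the length scale $s_k:=(\sum_{j>k}h_jr_j)^{1/2}$ and the rescaled step $\alpha_k:=h_kr_k/s_k^2$, and we assume:
$$\alpha_k\to\alpha\in[0,\infty[\quad\text{and}\quad r_{k-1}/r_k-1=O(\alpha_k),\tag{R2}$$
$$r_k/s_k^p\text{ has a limit in }[0,\infty]\text{ for every rational }p,\tag{R3}$$
$$\|\eta^k\|=o(\alpha_ks_k)\quad\text{and}\quad\varepsilon_k=o(\alpha_kr_k).\tag{R4}$$
Since $s_{k-1}^2=(1+\alpha_k)s_k^2$ and $s_k\to0$, conditions (R1) and (R2) give
$$\sum_k\alpha_k=\infty,\qquad\alpha_ks_k=O(s_{k-1}-s_k),\qquad r_k=O(s_k^2),\qquad s_k^N=O(r_k)\tag{2}$$
for some integer $N$. For the last relation, choose $N$ so that $r_{k-1}/r_k\le(1+\alpha_k)^{N/2}$ for large $k$.

**Remark 2.1.** The usual schedules satisfy (R1)–(R3).

- If $h_k\to h\in]0,\infty[$ and $r_k/r_{k-1}\to q\in]0,1[$, then $\alpha=1/q-1$ and $r_k/s_k^2\to\alpha/h$. One can take $N=2$, and (R4) means $\|\eta^k\|=o(\sqrt{r_k})$ and $\varepsilon_k=o(r_k)$.
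- If $h_k\equiv h$ and $r_k=r_1k^{-\beta}$ with $\beta>1$, then $\alpha_k\sim(\beta-1)/k$. The ratio $r_k/s_k^p$ has a finite positive limit exactly when $p=2\beta/(\beta-1)$.

Below, inequalities are meant for all large $k$, and $M$ denotes a constant that may change from line to line. We put
$$a_k:=\frac{f(x^k,r_k)-v}{r_k},\qquad\pi^k:=\frac{s_k}{r_k}\,g^k.$$
The primal convergence in the next lemma is of a well-known kind [2]. We include the proof because we need the estimates.

**Lemma 2.1.** *Assume (R1), (R2) and (R4). Then $(a_k)_k$ is bounded from below, $x^k\to x^\infty$ for some $x^\infty\in S(P)$, and $g^k\to0$. There is $\bar z<\kappa$ with $f_i(x^k)\le\bar zr_k$ for $i=1,\dots,m$. Moreover, uniformly for $x^*$ in a bounded subset of $S(P)$,*
$$r_ka_k\le\langle g^k,x^k-x^*\rangle+Mr_k(1+\|g^k\|),\tag{3}$$
$$\|x^k-x^*\|^2+2h_kr_ka_k\le(\|x^{k-1}-x^*\|+\|\eta^k\|)^2+Mh_kr_k,\tag{4}$$
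$$a_k+\tfrac12\alpha_k\|\pi^k\|^2\le a_{k-1}+M\alpha_k(1+|a_{k-1}|).\tag{5}$$

*Proof.* Fenchel's inequality gives $f(x,r)\ge L(x,\hat\lambda)-r\Theta(\hat\lambda)$, so $a_k\ge-\Theta(\hat\lambda)$. We use three test points in
$$f(w,r_k)\ge f(x^k,r_k)+\langle g^k,w-x^k\rangle-\varepsilon_k.\tag{6}$$

First take $w=x^*+r_k(\hat x-x^*)$. Then $f_i(w)\le-\delta r_k$ for $i\ge1$, so $f(w,r_k)\le v+Mr_k$, and (3) follows. To obtain (4), expand the squared norm of $x^{k-1}+\eta^k-x^*=x^k-x^*+h_kg^k$. Then use (3), the bound $h_k^2\|g^k\|^2-2Mr_kh_k\|g^k\|\ge-M^2r_k^2$, and $r_k^2=O(h_kr_k)$.

By (2), $\sum\|\eta^k\|<\infty$. Hence (4) shows that $\|x^k-x^*\|$ converges for every $x^*\in S(P)$ and that $\sum h_kr_k|a_k|<\infty$. In particular, $(x^k)_k$ and $(g^k)_k$ are bounded and $f(x^k,r_k)\to v$.

Next write $z_i^k:=f_i(x^k)/r_k$ and take $w=x^k+r_k(\hat x-x^k)$. With $z^+:=\max\{z,0\}$, we have $f_i(w)/r_k\le(z_i^k)^+-\delta$, so (6) gives
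$$\sum_{i=1}^m\big[\theta(z_i^k)-\theta((z_i^k)^+-\delta)\big]\le M.$$
The function $\theta(z)-\theta(z^+-\delta)$ is at least $-\theta(-\delta)$ and tends to $+\infty$ as $z\nearrow\kappa$. Thus $z_i^k\le\bar z$ for some $\bar z<\kappa$. Every cluster point of $(x^k)_k$ is now feasible and optimal. Since the distance to such a point converges, $x^k\to x^\infty\in S(P)$, and then $g^k\to0$.

Finally take $w=x^{k-1}+t_k(\hat x-x^{k-1})$ with $t_k:=\bar z^+(r_{k-1}-r_k)/\delta$. Since $0\le(1-t_k)r_{k-1}-r_k\le r_{k-1}-r_k$, we have
$$f_i(w)\le(1-t_k)r_{k-1}z_i^{k-1}-t_k\delta\le r_kz_i^{k-1}.$$
As $\theta\ge0$, it follows that $f(w,r_k)\le f(x^{k-1},r_{k-1})+Mt_k$. By (6), (R2) and (R4),
$$r_ka_k\le r_{k-1}a_{k-1}+\langle g^k,x^k-x^{k-1}\rangle+M\alpha_kr_k.$$
The scalar product is at most $-\frac12h_k\|g^k\|^2+\|\eta^k\|^2/(2h_k)=-\frac12\alpha_kr_k\|\pi^k\|^2+o(\alpha_kr_k)$. Division by $r_k$ gives (5). □

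The condition introduced in [5] is
$$\sup_k\ \frac{f_0(x^k)-v}{r_k}<\infty.\tag{C}$$
By Lemma 2.1 it is equivalent to the boundedness of $(a_k)_k$. It also controls the iterates, without any growth assumption on $(P)$.

**Lemma 2.2.** *Under (R1), (R2), (R4) and (C), the sequence $y^k:=(x^k-x^\infty)/s_k$ is bounded.*

*Proof.* By (R4), the inequality $2\|\pi^j\|\le1+\|\pi^j\|^2$ and (5),
$$\|x^j-x^{j-1}\|\le s_j\alpha_j(\|\pi^j\|+1)\le s_j(a_{j-1}-a_j)+M\alpha_js_j.$$
Sum over $j>k$. By summation by parts, the first terms contribute at most $2s_k\sup_j|a_j|$. By (2), the others contribute $O(s_k)$. □

## 3. Full Dual Convergence

Fix $N$ as in (2). Our assumption on the data is that there are semialgebraic functions $\tilde f_i:\mathbb R^d\to\mathbb R$ such that
$$f_i(x^\infty+u)=\tilde f_i(u)+o(\|u\|^N)\quad\text{as }u\to0,\qquad i=0,\dots,m,\tag{T}$$
with $\tilde f_i(0)=f_i(x^\infty)$. The functions $\tilde f_i$ need not be convex. Condition (T) holds for $C^N$ data and for semialgebraic data. It also holds for a locally Lipschitz semialgebraic function of a $C^N$ map, such as a maximum, a norm or a largest eigenvalue.

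Lemma 3.1 below associates with $\tilde f_0,\dots,\tilde f_m$ a finite set $\mathcal P\subset\mathbb Q$. We call the schedule *resonant* if $r_k/s_k^p$ has a finite positive limit for some $p\in\mathcal P$.

**Theorem 3.1.** *Assume (S), (H), (R1)–(R4), (T) and (C), and let $(\lambda^k)_k$ be given by (PPPA) and (1).*

(i) *If $\theta$ is of exponential type, then $(\lambda^k)_k$ converges. Its limit belongs to a finite subset of $S(D)$ that depends only on the data, $\theta$, the schedule $(h_k,r_k)_k$ and $x^\infty$.*

(ii) *If the schedule is not resonant, then $\lambda^k\to\lambda^{\theta^*}$, whether or not $\theta$ is of exponential type.*

**Remark 3.1.** For semialgebraic data, $\mathcal P$ can be chosen independently of $x^\infty$: treat $x^\infty$ as one more variable in the proof of Lemma 3.1. For such data, constant steps and $r_k=r_1k^{-\beta}$, conditions (R4) and (C) therefore give convergence to the center for all but finitely many $\beta>1$.

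The proof requires four lemmas. For $s,r>0$ define
$$G_{s,r}:=\{(y,z_0,z)\in\mathbb R^d\times\mathbb R\times\mathbb R^m\mid f_0(x^\infty+sy)-v\le rz_0,\ \ f_i(x^\infty+sy)\le rz_i\ (i\ge1)\},$$
and let $G_0:=\{(z_0,z)\mid z_0+\langle\lambda,z\rangle\ge0\text{ for all }\lambda\in S(D)\}$. Limits of sets are taken in the sense of Painlevé and Kuratowski [12]. For the standard facts of semialgebraic geometry we refer to [13].

**Lemma 3.1.** *Under (T), there is a finite set $\mathcal P\subset\mathbb Q$, depending only on the $\tilde f_i$, with the following property. Let $s_k,r_k\to0$ be any positive sequences satisfying (R3), $r_k=o(s_k)$ and $s_k^N=O(r_k)$. Then $G_{s_k,r_k}$ converges to a closed convex set $G$, and*
$$\{0\}\times G_0\subset G\subset\mathbb R^d\times G_0,\qquad G+(\{0\}\times G_0)=G.\tag{7}$$
*In the resonant case $G$ is semialgebraic. Otherwise $G$ is invariant under $(y,z_0,z)\mapsto(ty,z_0,z)$ for every $t>0$.*

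*Proof.* Define $\tilde G_{s,r}$ like $G_{s,r}$, with $\tilde f_i(sy)$ in place of $f_i(x^\infty+sy)$. For $s=s_k$ and bounded $y$, these quantities differ by $o(r_k)$ uniformly. Hence the two sequences of sets have the same inner and outer limits.

By the Tarski–Seidenberg theorem, the condition
$$\operatorname{dist}(w,\tilde G_{s,r})<\epsilon\tag{8}$$
is decided by the signs of finitely many polynomials in $(w,\epsilon,s,r)$. Let $n\ge1$ bound their degrees, and put $\mathcal P:=\{i/j\mid i,j\in\mathbb Z,\ |i|\le n,\ 1\le j\le n\}$.

Suppose there is no resonance. Along $(ts_k,r_k)$, the ratio of two distinct monomials in $(s,r)$ of degree at most $n$ tends to $0$ or to $\infty$, independently of $t>0$. For fixed $(w,\epsilon)$, each of our polynomials thus vanishes identically or has a dominant monomial. So (8) is eventually true or eventually false along $(ts_k,r_k)$, independently of $t$. This proves convergence and invariance.

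Suppose instead that $r_k\sim cs_k^p$ with $p\in\mathcal P$ and $c>0$. The set of $s>0$ for which (8) holds with $r=cs^p$ is semialgebraic, so it contains or misses an interval $]0,s_0[$. Therefore $\tilde G_{s,cs^p}$ has a limit as $s\searrow0$. This limit is defined by a first-order formula, hence is semialgebraic. The sets $\tilde G_{s_k,r_k}$ have the same limit, because they differ from $\tilde G_{s_k,cs_k^p}$ by dilations of $(z_0,z)$ with ratios tending to $1$.

The limit $G$ of the convex sets $G_{s_k,r_k}$ is closed and convex. The inequalities $L(\cdot,\lambda)\ge v$, $\lambda\in S(D)$, give $G\subset\mathbb R^d\times G_0$.

The value function $V(u):=\inf\{f_0(x)\mid f_i(x)\le u_i,\ i\ge1\}$ is convex and finite near $0$, with $V'(0;z)=\max_{\lambda\in S(D)}\langle-\lambda,z\rangle$; see [11, §29]. If $z_0>V'(0;z)$, there are thus $\rho>0$ and $x$ with $f_0(x)-v\le\rho z_0$ and $f_i(x)\le\rho z_i$. By convexity,
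$$\Big(\frac{r_k}{\rho s_k}(x-x^\infty),\,z_0,\,z\Big)\in G_{s_k,r_k}$$
for large $k$, so $(0,z_0,z)\in G$. Taking the closure gives $\{0\}\times G_0\subset G$. Finally, a cone contained in a closed convex set lies in its recession cone. □

By (7), membership in $G$ does not depend on the coordinates $z_i$ with $i\ge1$, $i\notin I$. We set
$$\Phi_k(y):=\frac{f(x^\infty+s_ky,r_k)-v}{r_k},\qquad\Phi(y):=\inf\Big\{z_0+\sum_{i\in I}\theta(z_i)\ \Big|\ (y,z_0,z)\in G\Big\}.\tag{9}$$
The hypotheses common to both parts of Theorem 3.1 are in force for the rest of this section.

**Lemma 3.2.** (i) *For $y\in\operatorname{dom}\Phi$, the infimum in (9) is attained and the optimal $(z_i)_{i\in I}$ is unique. Put $\Lambda_i(y):=\theta'(z_i)$ for $i\in I$, and $\Lambda_i(y):=0$ otherwise. Then $\Lambda(y)\in S(D)$ and $\Lambda(0)=\lambda^{\theta^*}$.*

(ii) *The functions $\Phi_k$ epi-converge to $\Phi$, which is closed, proper and convex.*

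(iii) *If $w^k\to y$ and $\Phi_k(w^k)\to\Phi(y)<\infty$ along a subsequence, then $\theta'(f_i(x^\infty+s_kw^k)/r_k)\to\Lambda_i(y)$ along it, for $i=1,\dots,m$.*

*Proof.* On $G_0$ we have
$$z_0+\sum_{i\in I}\theta(z_i)\ge\sum_{i\in I}\big[\theta(z_i)-\hat\lambda_iz_i\big].\tag{10}$$
Each bracket tends to $+\infty$ at both ends of $]-\infty,\kappa[$; compare [5, Lemma 3.2]. An upper bound on the left side therefore confines $(z_0,(z_i)_{i\in I})$ to a compact subset of $\mathbb R\times]-\infty,\kappa[^I$.

(i) Attainment follows from this compactness, and uniqueness from strict convexity. By (7), a minimizer can be moved in any direction $(\zeta_0,\zeta)\in G_0$, so $\zeta_0+\langle\Lambda(y),\zeta\rangle\ge0$ on $G_0$. By separation, $\Lambda(y)\in S(D)$.

For $y=0$ the minimization is over the cone $G_0$, and its value is finite. At a minimizer,
$$z_0+\langle\Lambda(0),z\rangle=0\le z_0+\langle\lambda,z\rangle\qquad\text{for all }\lambda\in S(D).$$
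Since $z_i\in\partial\theta^*(\Lambda_i(0))$ for $i\in I$, we get $\Theta(\lambda)-\Theta(\Lambda(0))\ge\langle z,\lambda-\Lambda(0)\rangle\ge0$.

(ii) and (iii). Let $w^k\to y$ with $\Phi_k(w^k)$ bounded above along a subsequence. Define $(\zeta_0^k,\zeta^k)\in G_0$ by requiring equality in all the constraints of $G_{s_k,r_k}$ at $w^k$. Then $\Phi_k(w^k)=\zeta_0^k+\sum_{i=1}^m\theta(\zeta_i^k)$.

By (10), the coordinates indexed by $\{0\}\cup I$ stay in a compact set as above, and the other coordinates are bounded above. Replace the latter by a fixed upper bound. Every cluster point $(z_0,z)$ of the resulting vectors satisfies $(y,z_0,z)\in G$. As $\theta\ge0$, this proves $\liminf\Phi_k(w^k)\ge\Phi(y)$. If $\Phi_k(w^k)\to\Phi(y)$, each such cluster point is a minimizer in (9), and $\theta(\zeta_i^k)\to0$ for $i\notin I$. The latter means $\zeta_i^k\to-\infty$, and (iii) follows.

Conversely, take a minimizer in (9), set $z_i=-n$ for $i\notin I$, and approximate the resulting point of $G$ by points of $G_{s_k,r_k}$. This gives $w^k\to y$ with $\limsup\Phi_k(w^k)\le\Phi(y)+m\theta(-n)$. A diagonal argument as $n\to\infty$ proves epi-convergence. The epi-limit $\Phi$ is closed and convex. It is bounded below by (10) and finite at $0$. □

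Put $\sigma:=1/(1+\sqrt{1+\alpha})$. By Lemma 2.2 and (R4), the iteration takes the form
$$y^k-y^{k-1}=\alpha_k\big(\sigma y^{k-1}-\pi^k+o(1)\big),\qquad\pi^k\in\partial_{\varepsilon_k/r_k}\Phi_k(y^k),\qquad a_k=\Phi_k(y^k).\tag{11}$$
This is a perturbed descent method for a function $J$ that need not be convex. We denote its critical set by $\Sigma$:
$$J:=\Phi-\tfrac\sigma2\|\cdot\|^2,\qquad\Sigma:=\{y\mid\sigma y\in\partial\Phi(y)\}.$$

**Lemma 3.3.** *Suppose that $J(\Sigma)$ is finite. Then $y^k-y^{k-1}\to0$. Whenever $y^k\to y$ along a subsequence, we have $y\in\Sigma$ and $a_k\to\Phi(y)$ along it.*

*Proof.* Put $J_k:=a_k-\frac\sigma2\|y^k\|^2$ and $\tau_k:=\sum_{j\le k}\alpha_j$. If $\alpha>0$, let $k^+:=k+1$. If $\alpha=0$, let $k^+$ be the first index with $\tau_{k^+}\ge\tau_k+1$. We claim that every subsequence with $y^k\to y$ has a further subsequence along which
$$a_k\to\Phi(y),\qquad\max_{k\le j\le k^+}J_j\to J(y),\qquad\lim J_{k^+}\text{ exists and is less than }J(y)\text{ unless }y\in\Sigma.\tag{12}$$
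For $w\in\operatorname{dom}\Phi$, choose $w^k\to w$ with $\Phi_k(w^k)\to\Phi(w)$. By (11),
$$\Phi_k(w^k)\ge a_k+\langle\pi^k,w^k-y^k\rangle-o(1).\tag{13}$$

*Step 1: the case $\alpha>0$.* Here $(\pi^k)_k$ is bounded by (11). If $y^k\to y$ along a subsequence, then $\Phi(y)\le\liminf a_k<\infty$, and (13) with $w=y$ gives $a_k\to\Phi(y)$.

Extract further so that $y^{k+1}\to y'$. Then $a_{k+1}\to\Phi(y')$ for the same reason. By (11) and (13), $\sigma y-(y'-y)/\alpha\in\partial\Phi(y')$. The subgradient inequality, tested at $y$, yields
$$J(y')\le J(y)-\|y'-y\|^2/\alpha.\tag{14}$$
If $y'=y$, then $y\in\Sigma$. This proves (12).

*Step 2: the case $\alpha=0$.* Let $y^{k_n}\to y$. On $[-1,2]$, let $Y_n$ be the piecewise affine function with $Y_n(\tau_k-\tau_{k_n})=y^k$. Let $A_n$ and $\Pi_n$ equal $a_k$ and $\pi^k$ on $]\tau_{k-1}-\tau_{k_n},\tau_k-\tau_{k_n}]$.

By (5) and (11), $\Pi_n$ and $\dot Y_n$ are bounded in $L^2$, we have $\|y^k-y^{k-1}\|=O(\sqrt{\alpha_k})$, and $a_k-M\tau_k$ is eventually nonincreasing. By compactness and Helly's theorem, we may assume that $Y_n\to Y$ uniformly, $\Pi_n\to\Pi$ weakly in $L^2$, and $A_n\to A$ pointwise. Then
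$$Y(0)=y,\qquad\dot Y=\sigma Y-\Pi,\qquad A\ge\Phi\circ Y,$$
and $A(\tau)-M\tau$ is nonincreasing.

Integrate (13) over an arbitrary subinterval and pass to the limit. At every common Lebesgue point $\tau$ of $A$ and $\Pi$ we obtain
$$\Phi(w)\ge A(\tau)+\langle\Pi(\tau),w-Y(\tau)\rangle\qquad\text{for all }w\in\operatorname{dom}\Phi.$$
Thus $A=\Phi\circ Y$ and $\Pi\in\partial\Phi(Y)$ almost everywhere. Since $\dot Y$ and $\Pi$ are in $L^2$, the chain rule [14, Lemme 3.3] shows that $\Phi\circ Y$ is absolutely continuous with derivative $\langle\Pi,\dot Y\rangle$. Hence
$$\frac{d}{d\tau}J(Y)=-\|\dot Y\|^2.$$

The monotone function $A(\tau)-M\tau$ agrees almost everywhere with a continuous function, so $A=\Phi\circ Y$ on all of $]-1,2[$. Pointwise convergence of monotone functions to a continuous limit is locally uniform. Therefore $A_n\to\Phi\circ Y$ locally uniformly on $]-1,2[$. This gives the first two assertions of (12) and $J_{k_n^+}\to J(Y(1))$. If $J(Y(1))=J(y)$, then $Y$ is constant on $[0,1]$, and $\sigma y=\Pi\in\partial\Phi(y)$.

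*Step 3: conclusion.* Choose $\ell>\liminf J_k$ with $\ell\notin J(\Sigma)$. For large $k$, the inequality $J_k\le\ell$ implies $J_{k^+}\le\ell$. Otherwise (12) would give a cluster point $y$ with $J(y)\le\ell\le\lim J_{k^+}\le J(y)$, so that $y\in\Sigma$ and $J(y)=\ell$.

Also, (12) shows that $\max_{k\le j\le k^+}J_j-J_k\to0$. Iterating $k\mapsto k^+$ from a large index with $J_k\le\ell$, we get $\limsup J_k\le\ell$. Hence $(J_k)_k$ converges, and by (12) every cluster point of $(y^k)_k$ lies in $\Sigma$. Finally, $y^k-y^{k-1}\to0$ follows from (14) if $\alpha>0$, and it was shown in Step 2 if $\alpha=0$. □

The set $\Sigma$ may be a continuum. The next lemma shows that it still carries only finitely many multipliers. We use two published results.

- An infinite subset of $\mathbb R^n$ that is first-order definable from semialgebraic sets and the exponential function contains a nonconstant analytic arc. This follows from o-minimality [15] and analytic cell decomposition [16].
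- *Ax's theorem* [8]. Let $\xi_1,\dots,\xi_l$, $l\ge1$, be analytic functions of one variable that vanish at $0$ and are linearly independent over $\mathbb Q$. Then at least $l+1$ of the functions $\xi_1,\dots,\xi_l,e^{\xi_1},\dots,e^{\xi_l}$ are algebraically independent over $\mathbb C$.

**Lemma 3.4.** *If $G$ is semialgebraic and $\theta$ is of exponential type, then $\Lambda(\Sigma)$ and $J(\Sigma)$ are finite.*

*Proof.* We discard the coordinates outside $I$, so that $z,\lambda\in\mathbb R^I$. With $N_G$ denoting the normal cone, the set
$$\mathcal N:=\{(y,z_0,z,\lambda)\mid(y,z_0,z)\in G,\ (\sigma y,-1,-\lambda)\in N_G(y,z_0,z)\}$$
is semialgebraic. Put $U:=\frac\sigma2\|y\|^2-z_0$. A normal vector to $G$ is orthogonal to every differentiable curve of $G$ through its base point. Hence
$$dU=\sum_{i\in I}\lambda_i\,dz_i\quad\text{along every differentiable curve in }\mathcal N.\tag{15}$$

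Let $y\in\Sigma$, and let $(z_0,z)$ be optimal in (9). Then $(y,z_0,z)$ minimizes $z_0'+\sum_{i\in I}\theta(z_i')-\sigma\langle y,y'\rangle$ over $(y',z_0',z')\in G$. With $\theta'$ acting componentwise, it follows that
$$(y,z_0,z,\theta'(z))\in\mathcal N.\tag{16}$$
Let $\mathcal Z$ be the set of $z$ for which (16) holds with some $(y,z_0)$.

It suffices to show that $\mathcal Z$ is finite. Indeed, $\Lambda(\Sigma)$ is then finite. For fixed $(z,\lambda)$, the fiber of $\mathcal N$ is a finite union of connected smooth manifolds, and $U$ is constant on each of them by (15). Thus $J=\sum_{i\in I}\theta(z_i)-U$ takes finitely many values on $\Sigma$.

Suppose that $\mathcal Z$ is infinite. It then contains a nonconstant analytic arc $z(t)$, $|t|<1$. Choose a basis of the $\mathbb Q$-vector space spanned by the functions $z_i(t)-z_i(0)$, and divide it by a common denominator. We obtain
$$z(t)=z(0)+B\xi(t),$$
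where $B$ is an integer matrix with $l\ge1$ columns and rank $l$, and $\xi_1,\dots,\xi_l$ satisfy the hypotheses of Ax's theorem.

For $w\in]0,\infty[^l$ put $W_i(w):=e^{z_i(0)}\prod_jw_j^{B_{ij}}$. Let $\Gamma$ be the set of $(\xi,w)\in\mathbb R^l\times]0,\infty[^l$ such that $W_i(w)<e^\kappa$ for all $i\in I$ and
$$\big(y,\ z_0,\ z(0)+B\xi,\ (\psi(W_i(w)))_{i\in I}\big)\in\mathcal N\quad\text{for some }(y,z_0).\tag{17}$$
The set $\Gamma$ is semialgebraic and contains the arc $(\xi(t),e^{\xi(t)})$. By Ax's theorem, its projection onto some $l+1$ coordinates lies in no algebraic hypersurface. Therefore
$$\dim\Gamma\ge l+1.$$

By semialgebraic selection and stratification, $\Gamma$ contains a smooth manifold $\mathcal M$ of dimension $\dim\Gamma$ on which the point in (17) can be chosen as a $C^2$ function of $(\xi,w)$. By (15), the form $\sum_i\lambda_i\,dz_i$ is exact on $\mathcal M$. Its exterior derivative therefore vanishes on $\mathcal M$. This derivative is the restriction of
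$$\Omega:=\sum_{j,j'=1}^lQ_{jj'}\,\frac{dw_j}{w_j}\wedge d\xi_{j'},\qquad Q:=B^{\mathsf T}\operatorname{diag}\big(W_i\,\psi'(W_i)\big)B.$$
The matrix $Q$ is positive definite, so $\Omega$ is a nondegenerate alternating form on $\mathbb R^{2l}$ at each point. A subspace on which such a form vanishes has dimension at most $l$. Hence $\dim\Gamma\le l$, a contradiction. □

*Proof of Theorem 3.1.* Without resonance, Lemma 3.1 gives $\Phi(2y)=\Phi(y)$. For $y\in\Sigma$ we also have $\Phi(2y)\ge\Phi(y)+\sigma\|y\|^2$. Thus $\Sigma\subset\{0\}$ and $\Lambda(\Sigma)\subset\{\lambda^{\theta^*}\}$. With resonance and a penalty of exponential type, Lemmas 3.1 and 3.4 apply. In both cases $J(\Sigma)$ and $\Lambda(\Sigma)\subset S(D)$ are finite.

By Lemma 2.2, every subsequence has a further subsequence along which $y^k\to y$. By Lemma 3.3, $y\in\Sigma$, $y^{k-1}\to y$, and both $a_k$ and $a_{k-1}$ tend to $\Phi(y)$. By Lemma 3.2(iii), both $\lambda^k$ and $\lambda^{k-1}$ tend to $\Lambda(y)$. Consequently, along the whole sequence,
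$$\operatorname{dist}(\lambda^k,\Lambda(\Sigma))\to0\qquad\text{and}\qquad\lambda^k-\lambda^{k-1}\to0.$$
Since $\Lambda(\Sigma)$ is finite, $(\lambda^k)_k$ converges to one of its points. □

## 4. A Priori Conditions and the Dual Limit

**4.1. Growth Conditions.** Condition (C) can be secured without knowing $v$. We say that $(P)$ has *growth of order $p$* if, on each bounded set of feasible points, $f_0-v\ge c_0\operatorname{dist}(\cdot,S(P))^p$ for some $c_0>0$. By the Łojasiewicz inequality, this holds for some $p>2$ whenever the data are semialgebraic or analytic.

**Proposition 4.1.** *Assume (R1), (R2), (R4) and growth of order $p$. Then (C) holds if $p>2$ and $r_k=O(s_k^p)$, or if $p=2$ and $r_k=o(s_k^2)$.*

For $p>2$, constant steps and $r_k=r_1k^{-\beta}$, this covers the range $1<\beta\le p/(p-2)$.

*Proof.* Put $d_k:=\operatorname{dist}(x^k,S(P))$ and $\Delta_k:=d_k^2/s_k^2$. The point $x^k+(\bar z^+r_k/\delta)(\hat x-x^k)$ is feasible and lies within $O(r_k)$ of $x^k$. Hence $r_ka_k\ge c_0d_k^p-Mr_k$. In both cases this implies $a_k\ge2\Delta_k-M$. Inequality (4), with $x^*$ the projection of $x^{k-1}$ onto $S(P)$, gives
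$$\Delta_k-\Delta_{k-1}\le\alpha_k(2\Delta_{k-1}-2a_k+M).$$
So $\Delta_k\ge\Delta_{k-1}$ forces $\Delta_k\le M$, and $(\Delta_k)_k$ is bounded.

Now put $b_k:=a_k+\Theta(\hat\lambda)+1\ge1$. By (5) and the last display, for a fixed $M_1>0$,
$$b_k-b_{k-1}\le M_1\alpha_kb_{k-1},\qquad\Delta_k-\Delta_{k-1}\le\alpha_k(M-2b_k).$$
If $b_k+M_1\Delta_k\ge b_{k-1}+M_1\Delta_{k-1}$, then $2b_k\le b_{k-1}+M$ and $b_{k-1}\le b_k+M_1\sup_j\Delta_j$. These inequalities bound $b_k$ by a constant. Thus $(b_k+M_1\Delta_k)_k$ is bounded. □

**4.2. Geometric Schedules.** Suppose that the $f_i$ are $C^2$ near $x^\infty$, and write $H(\lambda):=\nabla^2_{xx}L(x^\infty,\lambda)$. Let $K$ be the critical cone, consisting of all $y$ with $\langle\nabla f_i(x^\infty),y\rangle\le0$ for $i=0$ and for all active $i$. Define
$$\gamma:=\inf_{y\in K,\ \|y\|=1}\ \max_{\lambda\in S(D)}\langle H(\lambda)y,y\rangle,\qquad\mu:=\inf_{y\in K,\ \|y\|=1}\langle H(\lambda^{\theta^*})y,y\rangle.$$
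Then $0\le\mu\le\gamma\le\infty$, and $\gamma>0$ is the usual second-order sufficient condition.

**Theorem 4.1.** *Assume (S), let $\theta$ satisfy (H) and be of exponential type, and let the data be $C^2$ near $x^\infty$. Suppose that $h_k\to h\in]0,\infty[$, $r_k/r_{k-1}\to q\in]0,1[$, $\|\eta^k\|=o(\sqrt{r_k})$ and $\varepsilon_k=o(r_k)$. Put $\omega:=(q^{-1/2}-1)/h$.*

(i) *If $q>(1+h\gamma)^{-2}$, then (C) holds.*

(ii) *Whenever (C) holds, $(\lambda^k)_k$ converges, and its limit $\lambda^\infty$ satisfies, for some $y\in K$,*
$$\lambda^\infty=\operatorname*{argmin}_{\lambda\in S(D)}\Big\{\Theta(\lambda)-\tfrac12\langle H(\lambda)y,y\rangle\Big\},\qquad\omega y-H(\lambda^\infty)y\in N_K(y).\tag{18}$$

(iii) *If (C) holds and $q\ge(1+h\mu)^{-2}$, then $\lambda^\infty=\lambda^{\theta^*}$.*

*Proof.* We first check that the limit of $G_{s,s^2}$ along any sequence $s\to0$, which exists by Lemma 3.1, is
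$$G'=\{(y,z_0,z)\mid y\in K,\ z_0+\langle\lambda,z\rangle\ge\tfrac12\langle H(\lambda)y,y\rangle\text{ for all }\lambda\in S(D)\}.\tag{19}$$
Expanding the $f_i$ to first order and $L(\cdot,\lambda)$ to second order shows that the limit is contained in $G'$. Conversely, let $y\in K$. By Taylor's formula, the limit contains the point over $y$ with coordinates $\frac12\langle\nabla^2f_i(x^\infty)y,y\rangle$, $i=0,\dots,m$. Adding $\{0\}\times G_0$ and using (7) gives all of $G'$.

(i) The assumption means $\omega<\gamma$. Put $\rho_k:=\|x^k-x^\infty\|$, and suppose that $\rho_k/\sqrt{r_k}$ is unbounded. Along the indices at which this ratio reaches a new maximum,
$$r_k=o(\rho_k^2),\qquad\limsup\rho_{k-1}/\rho_k\le q^{-1/2}.$$
By (PPPA) and (3), we may extract further so that
$$(x^k-x^\infty)/\rho_k\to u,\qquad g^k/\rho_k\to g,\qquad r_ka_k/\rho_k^2\to b.$$
Here $\|u\|=1$, and (PPPA) gives $\langle g,u\rangle\le\omega$. Lemma 2.1 shows that $(u,b,0)\in G'$, so $2b\ge\gamma$.

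Let $0<t<1$ and $\epsilon>0$. By (19), $G'$ contains $(tu,t^2b+\epsilon,z)$ for some $z$ with negative coordinates. Hence there are points $w^k$ with
$$(w^k-x^\infty)/\rho_k\to tu,\qquad\limsup\,(f(w^k,r_k)-v)/\rho_k^2\le t^2b+\epsilon.$$
Inequality (6) gives $t^2b+\epsilon\ge b+(t-1)\langle g,u\rangle$. Letting $\epsilon\searrow0$ and then $t\nearrow1$, we find $\omega\ge\langle g,u\rangle\ge2b\ge\gamma$, a contradiction. Thus $\rho_k$ and $\|g^k\|$ are $O(\sqrt{r_k})$, and (3) yields (C).

(ii) By Theorem 3.1 and its proof, $\lambda^k\to\lambda^\infty=\Lambda(\bar y)$ for some $\bar y\in\Sigma$. Put $c:=\lim r_k/s_k^2=\alpha/h$, so that $c\sigma=\omega$. The set $G$ is obtained from $G'$ by multiplying the first variable by $\sqrt c$. With $y:=\bar y/\sqrt c$, relation (16) therefore provides $(y,z_0,z)\in G'$ such that $\lambda_i^\infty=\theta'(z_i)$ for $i\in I$ and
$$z_0'+\langle\lambda^\infty,z'\rangle\ge z_0+\langle\lambda^\infty,z\rangle+\omega\langle y,y'-y\rangle\qquad\text{for all }(y',z_0',z')\in G'.$$

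For each $y'\in K$, the left side can be made equal to $\frac12\langle H(\lambda^\infty)y',y'\rangle$. Taking $y'=y$ and using (19), we get $z_0+\langle\lambda^\infty,z\rangle=\frac12\langle H(\lambda^\infty)y,y\rangle$. So $y$ minimizes $\frac12\langle H(\lambda^\infty)y',y'\rangle-\omega\langle y,y'\rangle$ over $y'\in K$, which is the second relation in (18). The first follows from
$$\Theta(\lambda)-\Theta(\lambda^\infty)\ge\langle z,\lambda-\lambda^\infty\rangle\ge\tfrac12\langle(H(\lambda)-H(\lambda^\infty))y,y\rangle,\qquad\lambda\in S(D).$$

(iii) Since $K$ is a cone, (18) implies
$$\langle H(\lambda^\infty)y,y\rangle=\omega\|y\|^2.\tag{20}$$
Hence $\Theta(\lambda^{\theta^*})-\Theta(\lambda^\infty)\ge\frac12(\mu-\omega)\|y\|^2\ge0$ if $y\ne0$. If $y=0$, the conclusion is immediate from (18). □

**4.3. The Toy Example Revisited.** The problem used in [5, §4.4] is
$$\min\{x_1\mid x_1^2+(x_2-1)^2-1\le0,\ \ -2x_1-2\le0,\ \ x_2-x_1-2\le0\}.$$
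As there, we take $\theta=\exp$, $h_k\equiv1$, $x^0=(0,0)$ and exact steps. We let $r_k=q^k$. We have $x^\infty=(-1,1)$, and
$$S(D)=\{\lambda\ge0\mid\lambda_1+\lambda_2=\tfrac12,\ \lambda_3=0\},\qquad\lambda^{\theta^*}=(\tfrac14,\tfrac14,0).$$
Moreover, $K=\{0\}\times]-\infty,0]$ and $H(\lambda)=2\lambda_1\mathrm{Id}$, so $\gamma=1$ and $\mu=\frac12$. By Theorem 4.1, condition (C) holds and $(\lambda^k)_k$ converges for all $q>\frac14$. We claim that
$$\lambda^\infty=\begin{cases}(\frac14,\frac14,0)&\text{if }\frac49\le q<1,\\[2pt](\frac\omega2,\frac{1-\omega}2,0)\ \text{ with }\omega=q^{-1/2}-1&\text{if }\frac14<q<\frac49.\end{cases}$$

The first case is Theorem 4.1(iii). In the second, $u_k:=1-x_2^k$ satisfies $u_0=1$ and
$$(1+2\lambda_1^k)u_k=u_{k-1}+\lambda_3^k\ge u_{k-1}.$$
If the limit were the center, we would have $\liminf u_k/u_{k-1}\ge\frac23>\sqrt q$, contrary to Lemma 2.2. Hence $y\ne0$ in (18), and (20) gives $2\lambda_1^\infty=\omega$.

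The experiment in [5] uses $q=1/1.1$, which falls in the first case. For $q=9/25$, all hypotheses of [5, Theorems 3.1 and 4.1] hold, but the limit is $(\frac13,\frac16,0)$. The gap is in [5, Lemma 3.3]. Its proof takes limits of vectors in the span of the gradients indexed by $\{0\}\cup I$ at $x^k$ to lie in the corresponding span at $x^\infty$. Here the first span is $\mathbb R^2$ and the second is a line.

**4.4. Sharpness.** In both examples below, $h_k\equiv h$, $r_k=q^k$, the variable is $x=(t,u)$ with $t\in\mathbb R$, and $f_0(t,u)=t$.

**Example 4.1.** *Condition (C) cannot be removed from Theorem 3.1(i), and the threshold $(1+h\gamma)^{-2}$ for guaranteed convergence cannot be lowered.*

Let $\theta=\exp$, $0<\gamma<\infty$ and $q<(1+h\gamma)^{-2}$. Choose $\nu>0$ with $q<(1+h\gamma)^{-2-\nu}$ and $\nu\log(1+h\gamma)<1$. Let $\chi\in C^2(\mathbb R)$ satisfy $|\chi''|\le\gamma/2$ and agree near $0$ with a positive multiple of $|u|^{2+\nu}\sin(\nu\log|u|)$. Take
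$$f_1=\tfrac\gamma2u^2+\chi(u)-t,\qquad f_2=\tfrac\gamma2u^2-\chi(u)-t.$$
These data are convex and $C^2$. The solution is $0$, and its second-order constant is $\gamma$.

Run the exact algorithm from $u^0\ne0$. Since $g^k\to0$, we have $\lambda_1^k+\lambda_2^k\to1$. The equation
$$u^{k-1}=u^k+h\big[(\lambda_1^k+\lambda_2^k)\gamma u^k+(\lambda_1^k-\lambda_2^k)\chi'(u^k)\big]$$
shows that $u^k\ne0$ and $u^k/u^{k-1}\to(1+h\gamma)^{-1}$. Thus $|u^k|^{2+\nu}/r_k\to\infty$, and the increments of $\nu\log|u^k|$ tend to a number in $]-1,0[$. Hence $\log(\lambda_1^k/\lambda_2^k)=2\chi(u^k)/r_k$ is unbounded above and below. Both $(1,0)$ and $(0,1)$ are cluster points of $(\lambda^k)_k$.

**Example 4.2.** *With the errors allowed by (R4), neither the exponential type of $\theta$ nor (T) can be removed from Theorem 3.1(i).*

Let $\theta$ be the inverse barrier, for which $\theta^*(\lambda)=-2\sqrt\lambda$, or the exponential penalty. Let $u$ range over the plane $E:=\{u\in\mathbb R^3\mid u_1+u_2+u_3=0\}$. Let $X$ be a sublevel set of $\Theta$ on the unit simplex of $\mathbb R^3$, at a level slightly above the minimum. Its relative boundary $\partial X$ is a smooth closed curve of positive curvature. So $b(u):=\max_{\lambda\in X}\langle\lambda,u\rangle$ is smooth on $E\setminus\{0\}$. With $\omega$ as in Theorem 4.1, define
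$$\varphi_i(u):=\tfrac\omega2\|u\|^2+\epsilon\|u\|(u_i-b(u)),\qquad f_i(t,u):=\varphi_i(u)-t,\qquad i=1,2,3.$$
By homogeneity, $\|u\|(u_i-b(u))$ has a Lipschitz gradient. For small $\epsilon>0$, the $\varphi_i$ are therefore convex and nonnegative, and $v=0$.

For $\lambda\in\partial X$, define $u(\lambda)\in E$ by requiring $\epsilon\|u\|u$ to be the projection of $\nabla\Theta(\lambda)$ onto $E$. Then $t(\lambda):=\varphi_i(u(\lambda))-(\theta^*)'(\lambda_i)$ does not depend on $i$. The function $\|u\|(\langle\lambda,u\rangle-b(u))$ is nonpositive and vanishes at $u(\lambda)$, so its gradient vanishes there. Hence $\sum_i\lambda_i\nabla\varphi_i(u(\lambda))=\omega u(\lambda)$.

Take any nonconvergent sequence $(\lambda^k)_k$ in $\partial X$ with $\lambda^k-\lambda^{k-1}\to0$, and put
$$x^k:=\big(r_k\,t(\lambda^k),\ \sqrt{r_k}\,u(\lambda^k)\big).$$
Formula (1) returns $\lambda^k$, condition (C) holds, and $\nabla_xf(x^k,r_k)=(0,\omega\sqrt{r_k}\,u(\lambda^k))$. Thus (PPPA) holds with $\varepsilon_k=0$ and
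$$\eta^k=\big(O(r_k),\ \sqrt{r_{k-1}}\,(u(\lambda^k)-u(\lambda^{k-1}))\big)=o(\sqrt{r_k}).$$
For the inverse barrier the data are semialgebraic, so every hypothesis of Theorem 3.1(i) holds except the exponential type. For the exponential penalty every hypothesis holds except (T).

## 5. Concluding Remarks

Convergence of the multiplier estimates and selection of the $\theta^*$-center are separate properties. Under the hypotheses of Theorem 3.1(i), the objective-gap condition of [5] ensures the first. The second also depends on how fast the penalty parameter decreases relative to the curvature of the Lagrangian. In the setting of Theorem 4.1, the two properties are guaranteed above the respective thresholds $(1+h\gamma)^{-2}$ and $(1+h\mu)^{-2}$. Example 4.1 and §4.3 show that neither threshold can be lowered in general.

Theorem 3.1 also addresses the nonsmooth question raised in [5, §5] for data satisfying (T). Example 4.2 shows that its conclusion does not extend to all convex data, even with Lipschitz gradients. That example uses the freedom in the errors, and we do not know whether exact iterations with the inverse barrier and semialgebraic data always converge under (C). We also leave open penalties that are unbounded from below, and the behavior for analytic data when (C) fails.
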